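# Recovering Similarity-Encoding Networks of Quadratic Size via the Group Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network Representational Similarity Analysis searches the whole brain for voxels that encode a known similarity matrix among $n$ stimuli. It regresses a square root of that matrix on the voxel responses with a group lasso penalty. Existing support recovery guarantees for the group lasso require fewer relevant voxels than stimuli, and beyond that point the regression coefficients are not even identifiable. We prove that the group lasso nevertheless recovers far larger networks exactly, without thresholding. For $p$ independent normalized Gaussian voxels and a similarity matrix generated by $k$ of them, the sharp threshold is $k=n^2/(4\log(p-k))$. We also find the sharp threshold for random similarity structures of rank $r$. When $r\ll k$, it coincides with the information-theoretic limit, including the constant. No choice of Group Ordered Weighted $\ell_1$ (GrOWL) weights improves the quadratic threshold. The proof shows that the group lasso implicitly soft-thresholds the voxel strengths, as though it had observed the roughly $n^2/2$ pairwise similarities as separate samples.**

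## I. Introduction

Representational Similarity Analysis (RSA) [1] looks for voxels whose response patterns reproduce a known $n\times n$ matrix $S$ of similarities among stimuli. Let $X\in\mathbb R^{n\times p}$ contain the responses of $p$ voxels. In its simplest form, the RSA hypothesis says that $S\approx X_\Omega X_\Omega^T$ for some set $\Omega$ of $k$ voxels. Oswal, Cox, Lambon Ralph, Rogers and Nowak [2] proposed to find $\Omega$ without anatomical assumptions. They factor $S=YY^T$ and regress $Y$ on $X$, using the group lasso or their GrOWL penalty.

This method is intended for widely distributed networks, but experiments have few stimuli. The fMRI study in [2] has $n=37$ and ten to fifteen thousand voxels. The case of interest is therefore $k\gg n$, where the theory of support recovery [3], [4], [5] does not apply. That theory inverts $X_\Omega^TX_\Omega$. Indeed, once $k>n$, the equation $Y=XB$ does not determine $B$ even if $\Omega$ is known; see [6] for the limits of joint sparse recovery.

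Other estimators were introduced to pass this barrier, among them covariance matching [7] and sparse Bayesian learning [8]. For nonnegative least squares on the covariance, Fengler et al. [9] obtain guarantees up to $k$ of order $n^2/\log^2(p/k)$. With an independent design for each task, Ramesh et al. [10] show that the required number of tasks has order $(k/n)^2\log(k(p-k))$. Mixed-norm penalties are commonly regarded in this literature as limited to $k=O(n)$, and their bias in random-effects models has been used as an argument against them [11]. We know of no exact recovery guarantee for the group lasso with $k\gg n$.

In this paper we show that the barrier does not apply to the group lasso. For independent voxels of equal strength and a noiseless similarity structure with $r$ dimensions, its threshold for exact recovery is

$$
n^2=4k\log(p-k)+\frac{4k^2}{r}\Big(\sqrt{\log k}+\sqrt{\log(p-k)}\Big)^2 .
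$$

The hypothesis $S=X_\Omega X_\Omega^T$ corresponds to $r=\infty$. In that case the formula is Wainwright's lasso threshold $2k\log(p-k)$ [3], with the sample size replaced by $n^2/2$. We also prove that no estimator can avoid the second term, and that no GrOWL penalty can avoid the first.

The proof combines the primal-dual witness method [3], [4], the variational form of the mixed norm [12], [13], and a leave-one-out argument in the spirit of [14]. It uses a kernel matrix estimate from the ellipsoid fitting literature [15]. The new step is to linearize the problem in the row norms of $B$, which remain well determined when $B$ is not.

## II. Similarity Encodings and the Group Lasso

The columns $x_1,\dots,x_p$ of $X$ are independent and uniform on the unit sphere of $\mathbb R^n$. Equivalently, they are Gaussian responses scaled to a common norm. Fix a network $\Omega$ of size $k$ and a constant $\kappa\ge1$. The voxels have strengths $w_i\in[1,\kappa]$ for $i\in\Omega$ and $w_j=0$ otherwise. The noise level is $\nu\in[0,\kappa k/n]$. Put

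$$
\Sigma=\sum_{i\in\Omega}w_ix_ix_i^T+\nu I,\qquad s=\frac{\operatorname{tr}\Sigma}{n}=\frac1n\sum_{i\in\Omega}w_i+\nu .
$$

For finite $r$, we observe

$$
Y=\sum_{i\in\Omega}x_i\beta_i^T+Z\in\mathbb R^{n\times r},\qquad S=YY^T. \tag{1}
$$

Here $\beta_i\sim N(0,w_iI_r/r)$ and the entries of $Z$ are $N(0,\nu/r)$, all independent of each other and of $X$. Thus $\mathbb E[S\mid X]=\Sigma$. When $\nu=0$, this is the model $S=XWX^T$ of [2] with a random row-sparse $W$ of rank at most $r$. For $r=\infty$, we set $S=\Sigma$ and let $Y$ be any square root of $S$.

The group lasso is

$$
\min_B\ \tfrac12\|Y-XB\|_F^2+\lambda\|B\|_{1,2}, \tag{2}
$$

where $\|B\|_{1,2}$ is the sum of the Euclidean norms of the rows. GrOWL instead multiplies the $j$th largest row norm by $\lambda_j$, where $\lambda_1\ge\dots\ge\lambda_p>0$. Rotating the columns of $Y$ or appending zero columns does not change the row norms of the minimizers, so these depend on $Y$ only through $S$. A method *recovers* $\Omega$ if every minimizer has row support exactly $\Omega$.

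Throughout, $n\to\infty$, tuning parameters are deterministic, and

$$
\frac{k}{n\log p}\to\infty,\qquad k\le \frac{n^2}{4},\qquad p\ge2k. \tag{3}
$$

"With high probability" (whp) means with probability tending to one. Write $L=\log p$, $L_0=\log k$ and $L_1=\log(p-k)$, and define

$$
\theta_1=\frac{4kL_1}{n^2},\qquad \theta_2=\frac{4s^2}{r}\big(\sqrt{L_0}+\sqrt{L_1}\big)^2,\qquad \theta=\theta_1+\theta_2,\qquad \rho=\frac{\sqrt{L_1}}{\sqrt{L_0}+\sqrt{L_1}} .
$$

Note that $1/2\le\rho<1$.

## III. Sharp Thresholds

This section states the results and sketches the arguments. Complete proofs are in the appendices.

### A. Exact recovery

Our main theorem places the transition at $\theta=1$.

**Theorem III.1** (Recovery threshold).

*(a) Suppose $\theta\le(1-2\delta)^2$ for a fixed $\delta\in(0,1/2)$. Set*

$$
\lambda=\sqrt s\,\Big(1-\frac1{2ns}\sum_{i\in\Omega}\big(w_i-(1-\delta)\rho\big)\Big).
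$$

*Then whp (2) has a unique minimizer, and its row support is $\Omega$.*

*(b) Suppose $w_i=1$ on $\Omega$ and $\liminf\theta>1$. For every sequence $\lambda>0$, the probability that (2) recovers $\Omega$ tends to zero.*

*Proof sketch.* By Theorem III.2 below, the method compares noisy voxel strengths with a common threshold $\tau$. That threshold must lie above the largest fluctuation outside $\Omega$ and below the smallest noisy strength inside $\Omega$. Optimizing over $\tau$ gives the condition $\theta<1$.

### B. The group lasso as soft thresholding

Put $\mu=\lambda/\sqrt s$. If $\mu<1$, define $\tau$ by

$$
\sum_{i\in\Omega}(w_i-\tau)_+=2ns(1-\mu). \tag{4}
$$

If $\mu\ge1$, put $\tau=\kappa$. In either case $1-4\kappa\le\tau\le\kappa$. Define

$$
v^2=\frac4{n^2}\sum_{i\in\Omega}\min(w_i,\tau)^2+\frac{4s^2}{r}.
$$

The *restricted problem* is (2) with the rows outside $\Omega$ fixed at zero. The next theorem describes its solution for every choice of $\lambda$.

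**Theorem III.2** (Soft thresholding). *Suppose $\theta=O(1)$. There is a constant $C_0$ such that whp the restricted solution is zero if $\mu\ge1+C_0/s$.*

*If $0<\mu\le1+C_0/s$, then whp the restricted solution is unique. Its rows $\widehat\beta_j$ and residual $U$ satisfy*

$$
\mu^{-2}\|U^Tx_j\|^2=s+w_j+\xi_j-\widehat\tau-2\sqrt s\,\|\widehat\beta_j\|\qquad(1\le j\le p), \tag{5}
$$

$$
2\sqrt s\,\|\widehat\beta_i\|=(w_i+\xi_i-\widehat\tau)_+\qquad(i\in\Omega), \tag{6}
$$

*for random variables $\widehat\tau,\xi_1,\dots,\xi_p$ with the following properties.*

*(a) $\max_{j\notin\Omega}\xi_j=v\sqrt{L_1}+o(1)$.*

*(b) $\max_{i\in\Omega}|\xi_i|\le v\sqrt{L_0}+o(1)$. For any given deterministic $J\subseteq\Omega$ with $|J|\ge k/\log k$, we have $\min_{i\in J}\xi_i=-v\sqrt{L_0}+o(1)$.*

*(c) $\sum_{i\in\Omega}\big((w_i-\widehat\tau)_+-(w_i-\tau)_+\big)^2=o(k)$.*

*Proof sketch.* The residual has the form $\mu P^{-1}Y$, where $P=\mu I+\sum_ia_ix_ix_i^T$ and $a_i=\|\widehat\beta_i\|/\sqrt s$. When $k\gg n$, the matrix $P$ is close to the identity. Up to a multiple of $I$, the matrix $P^{-1}SP^{-1}$ is then close to $S-\sum_i2sa_ix_ix_i^T$. This is the residual of a nonnegative regression of $S$ on the matrices $x_ix_i^T$. Removing one voxel at a time makes the approximation accurate in every coordinate.

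### C. Limits for other methods

The term $\theta_2$ is an information-theoretic cost.

**Theorem III.3** (All estimators). *Let $w_i=1$ on $\Omega$, and let $\Omega$ be uniformly distributed among the sets of size $k$. If $\liminf\theta_2>1$, then $\mathbb P(\widehat\Omega=\Omega)\to0$ for every estimator $\widehat\Omega(X,Y)$.*

*Proof sketch.* Exchanging the lowest-scoring voxel in $\Omega$ for the highest-scoring voxel outside it increases the likelihood.

The term $\theta_1$ is a cost shared by the entire GrOWL family.

**Theorem III.4** (All GrOWL penalties). *If $\liminf\theta_1>1$, then for any sequence of GrOWL weights, whp no minimizer has row support $\Omega$.*

*Proof sketch.* Optimality provides a quadratic form that separates the network from the other voxels. A Gaussian vector with the empirical covariance of the network violates this separation with constant probability. Its relative entropy from an isotropic vector is about $n^2/(4k)$, so one of the $p-k$ irrelevant voxels violates the separation as well.

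## IV. Consequences for Network RSA

### A. Optimality

Take $w_i=1$ and $\nu=0$, so that $\theta_2/\theta_1=k/(\rho^2r)$. If $r\ll k$, Theorems III.1 and III.3 show that the group lasso needs asymptotically no more stimuli than the best possible estimator. If $r\gg k$, Theorem III.4 shows that it needs no more than the best GrOWL penalty. Between these regimes, GrOWL can save at most a factor $\sqrt2$ in $n$.

### B. Choice of regularization

With the same strengths and noise level, (4) gives $\tau=2\mu-1$ for $\mu<1$. Suppose $\theta\to0$ and fix $\delta>0$. Theorem III.2 shows that recovery succeeds for

$$
(\tfrac12+\delta)\sqrt{k/n}\le\lambda\le(1-\delta)\sqrt{k/n}.
$$

It fails for $\lambda\le(\frac12-\delta)\sqrt{k/n}$, because $\widehat\tau$ is then negative. Substantial regularization is thus necessary even without noise. This helps explain why analyses of the equality-constrained program do not reveal the quadratic regime.

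### C. Comparison with voxelwise screening

At $\mu=1+C_0/s$ the restricted solution is zero, so (5) describes the marginal scores $x_j^TSx_j$. Suppose $\theta=O(1)$ and a fixed fraction of the strengths equal one. Selecting the $k$ largest scores then has its threshold at

$$
4\Big(\frac{\|w\|^2}{n^2}+\frac{s^2}{r}\Big)\big(\sqrt{L_0}+\sqrt{L_1}\big)^2=1 .
$$

For $r=\infty$, screening requires $n^2$ to be larger than the group lasso bound by the factor $\|w\|^2/(\rho^2k)$. This approaches four for equal strengths and $p=2k$, and can be an arbitrarily large constant for unequal strengths.

## V. Conclusion

Regressing a square root of the similarity matrix with a group lasso penalty exactly recovers networks whose size is nearly quadratic in the number of stimuli. The threshold is sharp, and for $r\ll k$ it is optimal among all methods.

The results assume independent network voxels and, for finite $r$, Gaussian loadings. Theorem III.1(a) treats the irrelevant voxels by a union bound, so they may be arbitrarily dependent on each other. We have not treated correlations involving network voxels, which are the setting in which GrOWL was designed to help. The range of $k$ between $n$ and $n\log p$ also remains open.

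## Appendix A: Probabilistic Tools

For matrices, $\|\cdot\|$ is the operator norm and $Q^\circ=Q-(\operatorname{tr}Q/n)I$ is the traceless part. For $h\in\mathbb R^\Omega$, put $K(h)=\sum_{j\in\Omega}h_jx_jx_j^T$. Bounds on random quantities hold whp, uniformly in voxel indices. Assumption (3) gives $s\asymp k/n\gg L$ and $n\gg L$.

**Lemma A.1.**

*(i) $\|X_\Omega\|^2\lesssim s$. Moreover, $\|X_\Omega\operatorname{diag}(c)\|=o(\sqrt s)$ for any possibly random $c$ with $\|c\|_\infty=O(1)$ and $\|c\|^2=o(k)$.*

*(ii) For deterministic $u$ with $\|u\|_\infty=O(1)$, we have $\|K(u)^\circ\|\lesssim\sqrt s$. Also $\|K(\mathbf 1)^\circ\|_F^2=(1+o(1))k$.*

*(iii) If $k=o(n^2)$, then $\langle K(h)^\circ,K(h')^\circ\rangle=\langle h,h'\rangle+o(\|h\|\|h'\|)$ uniformly in $h,h'$.*

*(iv) Let $S_*=r^{-1}\sum_{t\le r}g_tg_t^T$ with independent $g_t\sim N(0,I_n)$. Then $\|S_*-I\|\lesssim\sqrt{n/r}+n/r$. Both $S_*-I$ and $S_*^\circ$ have Frobenius norm $(1+o(1))n/\sqrt r$.*

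*Proof.* Bernstein's inequality on a net of the sphere [16] gives the operator bounds in (ii) and (iv). With a union bound over subsets, it also gives

$$
\|X_T\|^2\lesssim1+|T|\log(ek/|T|)/n\qquad\text{for all nonempty }T\subseteq\Omega .
$$

For (i), choose $\eta\to0$ so slowly that $T=\{j:|c_j|>\eta\}$ has size $o(k)$, and treat $T$ and its complement separately.

The variables $(x_i^Tx_j)^2-1/n$, $i<j$, are centered and uncorrelated, with variance $O(n^{-2})$. This proves the last assertion in (ii).

For (iii), let $\Theta_{ij}=(x_i^Tx_j)^2$. The kernel estimate of [15] states that whp $\|\Theta-\mathbb E\Theta\|\lesssim 1/n+\sqrt k/n+k/n^2$. The Gram matrix in (iii) is $\Theta-\mathbf 1\mathbf 1^T/n$, whose mean is $(1-1/n)I$.

Finally, put $Z_t=g_tg_t^T-I$. The variables $\|Z_t\|_F^2$ have mean $n^2+n$ and variance $O(n^3)$. The inner products $\langle Z_t,Z_{t'}\rangle$, $t<t'$, are centered and uncorrelated, with variance $O(n^2)$. Also $\mathbb E(\operatorname{tr}(S_*-I))^2=2n/r$. Chebyshev's inequality completes (iv). □

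For standard Gaussian $g$ and symmetric $Q$, we use the usual quadratic form bound [17]:

$$
\mathbb P\big(|g^TQg-\operatorname{tr}Q|>2\|Q\|_F\sqrt t+2\|Q\|t\big)\le2e^{-t}. \tag{7}
$$

**Lemma A.2.** *Let $x$ be uniform on the sphere, let $g$ be standard Gaussian, and let $Q$ be independent of them.*

*(i) For symmetric $Q$, with probability at least $1-2e^{-t}-p^{-3}$,*

$$
|x^TQ^\circ x|\le(2+o(1))\big(\|Q^\circ\|_F\sqrt t+\|Q^\circ\|t\big)/n .
$$

*The conditional second moment of $x^TQ^\circ x$ is at most $2\|Q^\circ\|_F^2/n^2$. If $Q\succeq0$ and $\|Q\|\lesssim n/L$, then with probability $1-O(p^{-3})$,*

$$
x^TQx=\operatorname{tr}Q/n+O\big(1+\sqrt{\operatorname{tr}Q/n}\big). \tag{8}
$$

*(ii) If $Q$ has at most $k$ rows, each of norm at most $d$, then $\|Qg\|_4^2\lesssim\sqrt k\,d^2+Ld\|Q\|$ with probability at least $1-p^{-3}$.*

*(iii) Let $Q$ be symmetric and traceless, with $\|Q\|_F\lesssim n/\sqrt L$ and $\|Q\|=o(n/L)$. The maximum of $m\le p$ conditionally independent copies of $x^TQx$ is whp $2\|Q\|_F\sqrt{\log m}/n+o(1)$.*

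*Proof.* Write $x=g/\|g\|$. Since $n\gg L$, we have $\|g\|^2=(1+o(1))n$ with probability at least $1-p^{-3}$. The tail bound in (i) follows from (7). The exact second moment is $2\|Q^\circ\|_F^2/(n(n+2))$. For (8), use $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$.

For (ii), note that $\mathbb E\|Qg\|_4^4\le3kd^4$ and $\|Qz\|_4^2\le d\|Q\|\|z\|^2$. Apply Gaussian concentration.

The upper bound in (iii) follows from (i) with $t=\log m+\sqrt L$. For the lower bound, condition on $Q$ and pass to a subsequence on which $4L\|Q\|_F^2/n^2\to A$ and $(\log m)/L\to A'$. If $AA'=0$, the second moment bound suffices. Otherwise, for each fixed $\zeta$,

$$
L^{-1}\log\mathbb E\exp(\zeta Lg^TQg/n)\to A\zeta^2/4 .
$$

The Gärtner–Ellis theorem [18] gives $\mathbb P(g^TQg/n>t)=\exp(-(1+o(1))Lt^2/A)$ for fixed $t>0$. If $t<\sqrt{AA'}$, then $m$ times this probability diverges. □

Call a traceless symmetric matrix *negligible* if its Frobenius norm is $o(n/\sqrt L)$ and its operator norm is $o(n/L)$. By (i), its quadratic form at an independent voxel is $o(1)$, simultaneously for up to $p$ such pairs. We always apply these tail bounds with the actual random norms, and then bound those norms on a common event.

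## Appendix B: Proof of Theorem III.2

Put $\omega=1+n/r$. Since $\theta=O(1)$,

$$
L\ll s\lesssim n/L,\qquad r\gtrsim s^2L,\qquad s\omega\lesssim n/L,\qquad L^2\omega\lesssim n,\qquad v\sqrt L=O(1). \tag{9}
$$

For $r=\infty$, take $Y=[X_\Omega\operatorname{diag}(\sqrt w),\sqrt\nu I]$ and $\beta_i=\sqrt{w_i}e_i$. For finite $r$, write $S=\Sigma^{1/2}S_*\Sigma^{1/2}$ with $S_*$ independent of $X$. Lemma A.1 and (7) give $\|\Sigma/s-I\|=o(1)$, $\|\beta_i\|^2=w_i+o(1)$, and

$$
\|Y\|^2\lesssim s\omega,\quad \operatorname{tr}S=(1+o(1))ns,\quad \|S-sI\|=o(n/L),\quad \|S-sI\|_F\lesssim n/\sqrt L. \tag{10}
$$

Lemma A.1(iii) also gives $\|h\|\lesssim\|K(h)\|_F$ for all $h$.

Applying Lemma A.2(i) to $\Sigma-w_ix_ix_i^T$ shows that $x_i^T\Sigma x_i=s+O(1)$. Given $X$, the ratio $x_i^TSx_i/x_i^T\Sigma x_i$ has law $\chi_r^2/r$, so it is $1+O(1/s)$ uniformly in $i$. Hence $x_i^TSx_i\le s+O(1)$. This proves the first assertion of the theorem. From now on, assume $\mu\le1+C_0/s$.

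### A. Reduction to row norms

For $a\in[0,\infty)^\Omega$, define

$$
P(a)=\mu I+K(a),\qquad R(a)=P(a)^{-1}Y,\qquad q_j(a)=\|R(a)^Tx_j\|^2,
$$

$$
F(a)=\operatorname{tr}\big(Y^TP(a)^{-1}Y\big)+s\sum_ja_j .
$$

The function $F$ is convex, and $\partial_jF=s-q_j$. Suppose $q_j(a)\le s$ on $\Omega$, with equality wherever $a_j>0$. Then the rows $\widehat\beta_j=a_jR(a)^Tx_j$ have residual $\mu R(a)$ and satisfy the optimality conditions of the restricted problem. Their norms are $\sqrt s\,a_j$.

Fix a constant $b$ with $2b\ge\kappa+|\tau|+v\sqrt L+1$. Let $a$ now denote the least-norm minimizer of $F$ on the box $[0,b/s]^\Omega$. Write $P,R,q_j$ for the associated quantities and put $M=RR^T$. We will show that the upper constraints are inactive. Optimality gives

$$
(t-a_j)(q_j-s)\le0\qquad\text{for all }t\in[0,b/s]. \tag{11}
$$

On the box, $\|P(\cdot)\|=O(1)$. For any two points $z,z+h$ of the box, the resolvent identity therefore yields

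$$
F(z+h)-F(z)+\sum_jh_j(q_j(z)-s)=\|P(z+h)^{-1/2}K(h)R(z)\|_F^2\gtrsim\|K(h)R(z)\|_F^2 . \tag{12}
$$

A superscript $(i)$ denotes the same construction with $Y^{(i)}=Y-x_i\beta_i^T$ and the $i$th coordinate fixed at zero. The numbers $\mu,s,b$ are unchanged. These objects are independent of $(x_i,\beta_i)$. Applying (11) to both problems gives

$$
\big(a_j-a_j^{(i)}\big)\big(q_j-q_j^{(i)}\big)\ge0\qquad(j\in\Omega,\ j\ne i). \tag{13}
$$

We will also use the following expansion. If $E,T$ are symmetric and $\|E\|=o(1)$, then

$$
(I+E)^{-1}(sI+T)(I+E)^{-1}=sI+T-2sE+\mathcal E, \tag{14}
$$

where $\|\mathcal E\|_\sharp=o(s\|E\|_\sharp+\|T\|_\sharp)$ for both the operator and the Frobenius norm. We write $o_F(t)$ for a matrix of Frobenius norm $o(t)$.

### B. Approximation in mean square

Let $\bar a_j=(w_j-\tau)_+/(2s)$ and $u_j=\min(w_j,\tau)$ for $j\in\Omega$. Put $\bar P=P(\bar a)$ and $\bar R=R(\bar a)$. By the definition of $\tau$,

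$$
2s(\bar P-I)=K(w-u)^\circ+O(1)I. \tag{15}
$$

Thus $\|\bar P-I\|=o(1)$. Since $n=o(k)$, (14) shows that $\Lambda=\bar P^{-1}\Sigma\bar P^{-1}$ satisfies

$$
\Lambda=sI+K(u)^\circ+o_F(\sqrt k),\qquad\|\Lambda-sI\|=o(s).
$$

We claim that

$$
\|K(h)\bar R\|_F^2\gtrsim s\|K(h)\|_F^2\qquad\text{for all }h, \tag{16}
$$

$$
\sum_jh_j(q_j(\bar a)-s)\le o(\sqrt k)\|K(h)\|_F\qquad\text{whenever }\bar a+h\ge0. \tag{17}
$$

For $r=\infty$, (16) is immediate from $\bar R\bar R^T=\Lambda$. Otherwise, condition on $X$. The left side of (16) is $r^{-1}\sum_t\|K(h)z_t\|^2$ for independent $z_t\sim N(0,\Lambda)$, and its mean is $(1+o(1))s\|K(h)\|_F^2$. Moreover,

$$
\|K(h)z_t\|^2\le\|X_\Omega\|^2\|X_\Omega^Tz_t\|_\infty^2\|h\|^2 .
$$

Discard the terms with $\|X_\Omega^Tz_t\|_\infty^2>CsL$. For a large constant $C$, this changes the mean by $o(s)\|h\|^2$. Each remaining summand, including its factor $1/r$, is $O(s^2L/r)\|h\|^2=O(1)\|K(h)\|_F^2$.

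The matrix Chernoff bound [19] states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most $A$, with total mean at least $mI$, is at least $mI/2$ except with probability $ke^{-m/(8A)}$. Apply it in the inner product defined by $\|K(h)\|_F$. The failure probability is $ke^{-cs}\to0$, which proves (16).

For (17), put $m_j=x_j^T\Lambda x_j$. Given $X$, the variable $q_j(\bar a)$ has law $m_j\chi_r^2/r$. Hence $q_j(\bar a)\lesssim s$ for all $j$, and Markov's inequality gives $\sum_j(q_j(\bar a)-m_j)^2=o(k)$. By Lemma A.1(iii),

$$
\sum_jh_j(m_j-s)=\langle K(h),\Lambda-sI\rangle=\langle h,u\rangle+o(\sqrt k)\|K(h)\|_F .
$$

If $u_j<\tau$, then $\bar a_j=0$ and so $h_j\ge0$. It follows that $\langle h,u\rangle\le\tau\operatorname{tr}K(h)\le|\tau|\sqrt n\|K(h)\|_F$. This proves (17).

Both claims pass to the problems with one voxel removed. Indeed,

$$
\bar P^{(i)}\big(\bar R-\bar R^{(i)}\big)=x_i\big(\beta_i-\bar a_i\bar R^Tx_i\big)^T,
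$$

so $\|\bar R-\bar R^{(i)}\|_F=O(1)$. This preserves (16) because $s\to\infty$. It changes the vector $(q_j(\bar a))_j$ by $O(s)=o(\sqrt k)$ in Euclidean norm, which preserves (17).

Now take $h=a-\bar a$. Since $F(a)\le F(\bar a)$, equations (12), (16) and (17) give

$$
\|K(h)\|_F=o(\sqrt k/s),\qquad\|K(h)\bar R\|_F=o(\sqrt n). \tag{18}
$$

The vector $sh$ is bounded and has squared norm $o(k)$. Lemma A.1(i) therefore gives $\|K(h)\|=o(1)$. Using $R-\bar R=-P^{-1}K(h)\bar R$ and (10), we conclude that

$$
\|P-I\|=o(1),\quad\|R-\bar R\|_F=o(\sqrt n),\quad\|R\|^2\lesssim s\omega,\quad\operatorname{tr}M=(1+o(1))ns. \tag{19}
$$

The same argument proves (19) for every problem with one voxel removed.

### C. Stability under removal of a voxel

By (8) and (19), $q_i^{(i)}=x_i^TM^{(i)}x_i=(1+o(1))s$. Put $D=R-R^{(i)}$. Then

$$
x_i\beta_i^T=\tfrac12\big(P+P^{(i)}\big)D+\tfrac12K\big(a-a^{(i)}\big)\big(R+R^{(i)}\big).
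$$

Take the inner product with $D$ and use (13). This gives

$$
\|\beta_i\|\|D\|_F\ge(1-o(1))\|D\|_F^2+\tfrac12a_i\big(q_i-q_i^{(i)}\big).
$$

Since $q_i-q_i^{(i)}\ge-2(q_i^{(i)})^{1/2}\|D\|_F$ and $a_i\le b/s$, we obtain $\|R-R^{(i)}\|_F=O(1)$. Consequently, for all $i,j\in\Omega$,

$$
q_j,\ q_j^{(i)}\lesssim s,\qquad\operatorname{tr}\big(M-M^{(i)}\big)=o(n),\qquad\|M-M^{(i)}\|_F\lesssim\sqrt{n/L}. \tag{20}
$$

We next transfer (16) to $R$. Let $\Delta=R-\bar R$ and $c_j=\|\Delta^Tx_j\|$. The matrix $\Delta^{(j)}=R^{(j)}-\bar R^{(j)}$ is independent of $x_j$ and lies within $O(1)$ of $\Delta$ in Frobenius norm. Applying (8) to $\Delta^{(j)}\Delta^{(j)T}$ gives $\|c\|_\infty=O(1)$. Also $\|c\|^2\le\|X_\Omega\|^2\|\Delta\|_F^2=o(k)$. By Lemma A.1(i),

$$
\|K(h)\Delta\|_F\le\|X_\Omega\operatorname{diag}(c)\|\|h\|=o(\sqrt s)\|h\| .
$$

Together with (16), this proves

$$
\|K(h)R\|_F\gtrsim\sqrt s\,\|h\|\qquad\text{for all }h. \tag{21}
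$$

### D. The equation for one voxel

We now prove that

$$
q_i=q_i^{(i)}+w_i-2sa_i+o(1)\qquad(i\in\Omega). \tag{22}
$$

Fix $i$ and abbreviate the superscript $(i)$ by a prime. Let $\tilde a=a'+a_ie_i$, and compute $\tilde R$ and $\tilde q_j$ at $\tilde a$ with the full data $Y$. Put

$$
\phi=(P')^{-1}x_i,\qquad\gamma=x_i^T\phi=1+o(1),\qquad y=R'^Tx_i .
$$

The rank-one update formula gives

$$
\tilde R=R'+\phi z^T,\qquad z=\frac{\beta_i-a_iy}{1+\gamma a_i},\qquad\tilde R^Tx_i=\frac{y+\gamma\beta_i}{1+\gamma a_i}.
$$

Here $\|y\|^2=q_i'=(1+o(1))s$ and $\|z\|=O(1)$. By independence, $\langle y,\beta_i\rangle=O(\sqrt{sL/r})=o(1)$. For $r=\infty$ this inner product is zero, since $R'\beta_i=0$. Expanding the last formula yields

$$
\tilde q_i=q_i'+w_i-2sa_i+o(1).
$$

It remains to compare $\tilde q_i$ with $q_i$. Let $X'=X_{\Omega\setminus\{i\}}$ and $f_j=\tilde q_j-q_j'$ for $j\in\Omega\setminus\{i\}$. Then

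$$
f_j=2(x_j^T\phi)(x_j^TR'z)+(x_j^T\phi)^2\|z\|^2,
$$

so Hölder's inequality gives

$$
\|f\|\lesssim\|X'^T\phi\|_4\Big(\|X'^T\phi\|_4+\|X'^TR'\beta_i\|_4+s^{-1}\|X'^TM'x_i\|_4\Big).
$$

Apply Lemma A.2(ii) to $X'^T(P')^{-1}$, $X'^TR'$ and $s^{-1}X'^TM'$. These matrices are independent of $(x_i,\beta_i)$. By (19) and (20), their row norms are $O(d)$ with $d=1$, $\sqrt s$ and $\sqrt\omega$, respectively. Each has operator norm $O(d\sqrt{s\omega})$. Since $L\sqrt{s\omega}\lesssim\sqrt k$ by (9), the first term of the lemma dominates in all three cases. Hence

$$
\|f\|^2\lesssim\frac{\sqrt k}{n}\Big(\frac{\sqrt k}{n}+\frac{s\sqrt k}{r}+\frac{\omega\sqrt k}{n}\Big)\lesssim\frac{k}{n^2}+\frac{s^2}{r}=O(1/L).
$$

Let $h=a-\tilde a$, so that $h_i=0$. Add the two versions of (12) based at $a$ and at $\tilde a$, and then use (13):

$$
\|K(h)R\|_F^2\lesssim\sum_jh_j(\tilde q_j-q_j)\le\sum_jh_j(\tilde q_j-q_j')\le\|h\|\|f\| .
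$$

By (21), $\|K(h)R\|_F=o(s^{-1/2})$. Since $\tilde R-R=P(\tilde a)^{-1}K(h)R$ and $q_i\lesssim s$, we get $\tilde q_i-q_i=o(1)$. This proves (22).

### E. The fluctuations

Set $\widehat\tau=s-\operatorname{tr}M/n$. With $a_j=0$ outside $\Omega$, define $\xi_j$ by

$$
q_j=s+w_j+\xi_j-\widehat\tau-2sa_j . \tag{23}
$$

For $j\notin\Omega$, this says $\xi_j=x_j^TM^\circ x_j$. For $i\in\Omega$, equations (20) and (22) give $\xi_i=x_i^T(M^{(i)})^\circ x_i+o(1)$.

Let $N=(S-\Sigma+K(u))^\circ$. Lemma A.1 gives $\|N\|=o(n/L)$. By (15) and (18), $2s(P-I)=K(w-u)^\circ+o_F(\sqrt k)$. Equations (10), (14) and (19) now give

$$
M=sI+S-\Sigma+K(u)^\circ+o_F(n/\sqrt L),\qquad\|M-sI\|=o(n/L).
$$

Thus $M^\circ-N$ is negligible. By (20), so is each $(M^{(i)})^\circ-N$.

By Lemma A.1, $\|S-\Sigma\|_F^2=(1+o(1))n^2s^2/r$ and $\|K(u)^\circ\|_F^2=(1+o(1))\|u\|^2$. Given $X$, the variables $\operatorname{tr}(S-\Sigma)$ and $\langle S-\Sigma,K(u)^\circ\rangle$ are centered, with variances $O(ns^2/r)$ and $O(ks^2/r)$. Therefore

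$$
4\|N\|_F^2/n^2=v^2+o(1/L).
$$

Lemma A.2(iii), applied conditionally on $M$, proves property (a). Lemma A.2(i), with $t=L_0+\sqrt L$, proves the upper bound in (b). Its second moment bound and Markov's inequality also give

$$
\sum_{i\in\Omega}\xi_i^2=o(k). \tag{24}
$$

For the rest of (b), we may shrink $J$ to size $\lceil k/\log k\rceil$. Define $N_J$ in the same way as $N$, but with the voxels of $J$ removed from $Y$, $\Sigma$ and $K(u)$. As before, $\|N_J\|=o(n/L)$. The change in $K(u)^\circ$ has squared Frobenius norm $O(|J|)$. The change in $S-\Sigma$ is an average of $r$ conditionally independent centered matrices, so its expected squared Frobenius norm is $O(ns|J|/r)$. Both quantities are $o(n^2/L)$, so $N-N_J$ is negligible.

For $i\in J$, the matrix $(M^{(i)})^\circ-N_J$ is therefore negligible and independent of $x_i$. It follows that $\xi_i=x_i^TN_Jx_i+o(1)$. These quadratic forms are independent given $N_J$. Lemma A.2(iii), applied to $-N_J$, completes (b).

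### F. Removing the upper constraints

By (11) and (23), $2sa_i$ is the projection of $w_i+\xi_i-\widehat\tau$ onto $[0,2b]$. By (18) and (24), some index $i$ has both $\xi_i=o(1)$ and $2sa_i=(w_i-\tau)_++o(1)<2b$. For this index,

$$
\widehat\tau\ge\min(w_i,\tau)-o(1)\ge-|\tau|-o(1).
$$

Property (b) and the choice of $b$ now show that $w_j+\xi_j-\widehat\tau<2b$ for every $j\in\Omega$.

The upper constraints are thus inactive, and $a$ gives a solution of the restricted problem. Equations (5) and (6) follow. Property (c) follows from (6), (18) and (24).

Any other restricted solution has the same residual $\mu R$. By optimality, its rows have the form $a_j^*R^Tx_j$. Then $K(a^*-a)R=0$, and (21) gives $a^*=a$. □

## Appendix C: Lower Bounds

*Proof of Theorem III.3.* Additional columns of $Y$ can be discarded, after rescaling. We may therefore increase $r$ and assume that $\theta_2$ converges to a finite limit greater than one. Then $r\asymp s^2L$. Under the uniform prior, maximum likelihood has the largest probability of success. It suffices to show that whp some set has greater likelihood than $\Omega$.

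Condition on $\Omega$. Write $S=\Sigma^{1/2}S_*\Sigma^{1/2}$ with $S_*$ independent of $X$, and put $N=sS_*^\circ$. By Lemmas A.1(iv) and A.2(iii), whp there are $i\in\Omega$ and $j\notin\Omega$ with

$$
x_j^TNx_j-x_i^TNx_i=\sqrt{\theta_2}+o(1).
$$

For any such pair of indices, define

$$
A=x_jx_j^T-x_ix_i^T,\qquad D=\Sigma^{-1/2}A\Sigma^{-1/2},\qquad H=I-(I+D)^{-1}.
$$

Replacing $i$ by $j$ changes the log-likelihood by

$$
\frac r2\Big[\langle H,S_*-I\rangle+\operatorname{tr}H-\log\det(I+D)\Big].
$$

Since $\|\Sigma/s-I\|=o(1)$ and $\|A\|_F^2\le2$, we have, uniformly over pairs,

$$
\|sH-A\|_F=o(1),\qquad\operatorname{tr}H-\log\det(I+D)=-(\tfrac12+o(1))\|D\|_F^2\ge-\frac{1+o(1)}{s^2}.
$$

Given $X$, inequality (7) and a union bound over all pairs give $\langle sH-A,S_*-I\rangle=o(\sqrt{L/r})=o(1/s)$. For the pair chosen above, the change in log-likelihood is therefore at least

$$
\frac r{2s^2}\big(\sqrt{\theta_2}-1-o(1)\big)>0 .\qquad\square
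$$

*Proof of Theorem III.4.* Let $U$ be the residual of the GrOWL problem restricted to $\Omega$. It is unique and depends only on $(X_\Omega,Y)$. Put

$$
m=\frac1k\sum_{i\in\Omega}\|U^Tx_i\|^2,\qquad Q=UU^T-mI .
$$

Suppose a minimizer of the full problem has support $\Omega$. Its residual is then $U$. Perturbing a zero row shows that $\|U^Tx_j\|\le\lambda_{k+1}$ for $j\notin\Omega$. Rotating or shrinking a nonzero row shows that $U^Tx_i$ is a positive multiple of that row and has norm at least $\lambda_k$. Consequently,

$$
x_j^TQx_j\le0\quad(j\notin\Omega),\qquad Y=(I+K(a))U\quad\text{for some }a>0. \tag{25}
$$

We first exclude $Q=0$. In that case (25) makes $S^{1/2}$ an invertible element of

$$
\mathcal V=\operatorname{span}\{I,\ x_ix_i^T:i\in\Omega\}.
$$

This is impossible for $r<n$. It has probability zero for $n\le r<\infty$, because $S^{1/2}$ has a conditional density and $\dim\mathcal V<n(n+1)/2$.

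For $r=\infty$, consider the Gram determinant of $I$, the matrices $x_ix_i^T$, and $\Sigma^{1/2}$. It is analytic on the connected set of configurations that span $\mathbb R^n$, so it is almost surely nonzero if it is nonzero at one configuration. Take the vectors $e_2$, $(e_1+e_2)/\sqrt2$ and $(e_2+e_3)/\sqrt2$. Add the vectors $(e_c+e_d)/\sqrt2$ for the $k-3$ edges $cd$ of a connected nonbipartite graph on $\{4,\dots,n\}$. These vectors span $\mathbb R^n$. The generators of $\mathcal V$ are linearly independent, and all have zero $(1,3)$ entry.

For this configuration, $T=\Sigma^{1/2}$ is block diagonal. If $T_{13}=0$, then $T_{12}T_{23}=\Sigma_{13}=0$, which forces $\Sigma_{12}=0$ or $\Sigma_{23}=0$. Both entries are positive, so $T\notin\mathcal V$. Thus (25) and $Q=0$ occur together with probability zero.

Now condition on $(X_\Omega,Y)$ with $Q\ne0$. Let $I+E=(n/k)K(\mathbf 1)$. By Lemma A.1(ii),

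$$
\operatorname{tr}E=0,\qquad\|E\|=o(1),\qquad\|E\|_F^2=(1+o(1))n^2/k .
$$

Put $\mathbb P_0=N(0,I)$ and $\mathbb P_1=N(0,I+E)$. Under $\mathbb P_1$, the nonzero quadratic form $G=g^TQg$ has mean zero, by the definition of $m$. Diagonalization gives $\mathbb EG^4\le15(\mathbb EG^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give $\mathbb P_1(G>0)\ge1/60$.

Under $\mathbb P_1$, the variable $\log(d\mathbb P_1/d\mathbb P_0)$ has mean

$$
-\tfrac12\log\det(I+E)=(1+o(1))\frac{n^2}{4k}=(1+o(1))\frac{L_1}{\theta_1},
$$

and variance $\|E\|_F^2/2=O(L_1)$. For some fixed $\eta>0$, it is therefore at most $(1-\eta)L_1$ with $\mathbb P_1$-probability $1-o(1)$. Hence

$$
\mathbb P_0(G>0)\gtrsim(p-k)^{-1+\eta}.
$$

The event $G>0$ depends only on the direction of $g$. So whp one of the $p-k$ independent voxels outside $\Omega$ violates (25). □

## Appendix D: Proof of Theorem III.1

*Part (a).* The chosen $\lambda$ corresponds to $\tau=(1-\delta)\rho$ in (4). Since $w_i-\tau\ge\delta$ on $\Omega$, Theorem III.2(c) gives $\widehat\tau=\tau+o(1)$. Moreover,

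$$
v^2\big(\sqrt{L_0}+\sqrt{L_1}\big)^2=(1-\delta)^2\theta_1+\theta_2\le(1-2\delta)^2 .
$$

Properties (a) and (b) of that theorem now give

$$
\max_{j\notin\Omega}(\xi_j-\widehat\tau)\le-\delta\rho+o(1),\qquad\min_{i\in\Omega}(w_i+\xi_i-\widehat\tau)\ge\delta\rho-o(1).
$$

By (6), every row in $\Omega$ is nonzero. By (5), $\|U^Tx_j\|<\lambda$ outside $\Omega$, so the restricted solution solves (2). All minimizers of (2) have this same residual, and so they vanish outside $\Omega$. Uniqueness follows from that of the restricted solution.

*Part (b).* Suppose the probability of recovery stays bounded away from zero along a subsequence. Pass to a further subsequence on which $\theta_1$ and $\theta_2$ converge in $[0,\infty]$.

Theorem III.4 gives $\lim\theta_1\le1$. By symmetry, the probability of recovery does not depend on $\Omega$. Theorem III.3, applied to the support of the least-norm minimizer, therefore gives $\lim\theta_2\le1$. Since $\lim\theta>1$, we also have $\lim\theta_2>0$.

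Theorem III.2 now applies, and necessarily $\mu\le1+C_0/s$ for large $n$. On the event of recovery, (5) and (6) imply

$$
v\sqrt{L_1}-o(1)\le\widehat\tau\le1-v\sqrt{L_0}+o(1).
$$

Property (c) then gives $\widehat\tau=t+o(1)$, where $t=\min(\tau,1)$. Put $V=v(\sqrt{L_0}+\sqrt{L_1})$ and pass to subsequential limits of $t$, $V$ and $\rho$. These limits satisfy

$$
\rho V\le t\le1-(1-\rho)V,\qquad V^2=\frac{t^2}{\rho^2}\theta_1+\theta_2>0 .
$$

The first pair of inequalities gives $V\le1$ and $t/\rho\ge V$. Hence $V^2\ge V^2\theta_1+\theta_2\ge V^2\theta$, which contradicts $\lim\theta>1$. □
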